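\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\operatorname{Orb}}

\title{Particle Steering:\\ A Classification of Universal Semialgebraic Workspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study labeled point particles in a given workspace in $\R^d$, $d\ge2$, whose only control is a global direction. At each command, which may point in any direction, the particles travel in straight lines until they hit a wall, where they stay without sliding. After a command they therefore rest on walls that face a common direction. We call a workspace \emph{universal} if this is the only restriction: for every $N$, any $N$ distinct start positions can be steered, exactly and without collisions, to any $N$ distinct positions that are resting in this sense. Positions on corners and edges are excluded.

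We classify the universal workspaces among all bounded connected regions that are described by finitely many polynomial inequalities and have no walls of zero thickness. Such a workspace is universal if and only if it is not an ellipsoid, possibly containing obstacles that stay away from its surface. In particular, all polygons and polyhedra are universal, with or without holes. In the exceptional workspaces, control fails already for two particles.

For a fixed polygon, almost every instance whose start and goal positions have distance at least $\delta$ from the vertices can be solved with $O(N+\log(1/\delta))$ commands. In every workspace, almost every instance requires at least $N$ commands.
\end{abstract}

\section{Introduction}

\begin{quote}
\emph{``\dots\ it would be interesting in surgery if you could swallow the surgeon.''} \cite{feynman}
\end{quote}

A particle that is small enough to travel through a capillary has little room for a motor or a controller. It can be pulled by an external field, but that field also pulls every other particle. If the particles are to reach different destinations, the difference has to come from the walls they meet.

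Becker, Demaine, Fekete, Lonsford, and Morris-Wright~\cite{particle} motivate their theory of particle computation with this situation. They show the veins of a leaf and ask whether one global signal can deliver each of $N$ particles to its own target in such a network. They study the question on a planar grid with four directions of maximal motion. There, obstacles that are \emph{designed} for the purpose can realize every permutation, whereas deciding what can be done in a \emph{given} workspace is NP-hard, and in fact PSPACE-complete~\cite{hier,simple}. They leave continuous and three-dimensional workspaces open.

We treat these workspaces, for point particles and non-slip walls. We keep the rule of maximal motion, so no command has to be timed. As there is no grid, the field may point in any direction. Two groups of questions arise.

\bigskip\noindent\textbf{Feasibility.}
\begin{enumerate}
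\item Which given workspaces allow arbitrarily many particles to be sent to individually prescribed positions?
\item Can symmetry, such as identical branches of a network, make this impossible?
\end{enumerate}
We answer both questions for semialgebraic workspaces in every dimension $d\geq2$. This class includes polygons, solids bounded by triangle meshes, and solids bounded by spline patches. A goal must be \emph{resting}, meaning that one direction presses all particles against their walls. Theorem~\ref{thm:main} shows that every resting goal can be reached from every start, unless the outer wall is an ellipsoid that no obstacle touches. No other symmetry is an obstruction, and no general position is needed. Thus, in a vessel network of this class, we may pick any $N$ distinct wall points on the floors of the vessels and deliver a chosen particle to each.

\bigskip\noindent\textbf{Efficiency.}
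\begin{enumerate}
\item How many commands are necessary for $N$ particles?
\item Can a workspace that was not designed for the task achieve this number?
\end{enumerate}
Almost every instance needs at least $N$ commands. Theorem~\ref{thm:linear} shows that in every fixed polygon, $O(N)$ commands suffice for almost every instance that keeps a fixed distance from the vertices. For other workspaces we do not bound the number of commands.

\bigskip
The main work is to show that the particles can be displaced independently by small amounts. If they cannot, the distances they travel satisfy a linear equation for an open set of directions. The poles and break points of this equation show that each particle involved either copies another particle or stays on a quadric. A minimal counterexample has all its particles on quadrics. Turning the field slowly then forces one of these quadrics to be an ellipsoid that encloses the workspace.

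Section~\ref{sec:def} defines the problem and Section~\ref{sec:related} reviews related work. Section~\ref{sec:universal} states the classification and treats ellipsoids. Sections~\ref{sec:local} and~\ref{sec:global} prove local and global control. Section~\ref{sec:moves} counts moves, and Section~\ref{sec:conclusion} lists open problems.

\section{Problem Definition}\label{sec:def}

\subsection{Workspaces}

Let $d\ge2$ and $m=d-1$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by real polynomial inequalities. A \emph{workspace} is a nonempty, bounded, connected, open semialgebraic set $W\subset\R^d$ that equals the interior of its closure. The last condition excludes walls of zero thickness.

A point $p\in\partial W$ is a \emph{wall point} if, near $p$, the boundary coincides with the zero set of an irreducible polynomial $f$ with $\nabla f(p)\ne0$. This \emph{wall polynomial} is unique up to scaling and locally constant. It divides one of the polynomials describing $W$, so only finitely many wall polynomials occur. The wall points form an analytic $m$-manifold $M$ with outward unit normal $n$. The remainder $\Sigma=\partial W\setminus M$, which contains the corners and edges, is compact and has dimension at most $m-1$.

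We use standard facts about semialgebraic sets~\cite{bcr}. They are closed under first-order definitions and split into finitely many smooth strata. Semialgebraic choice functions exist and are smooth off a set of smaller dimension. Closures and semialgebraic images do not increase dimension, and the usual formula for the dimension of fibers holds. A relatively closed semialgebraic set of codimension at least two does not disconnect a connected open set.

\subsection{Model}

\begin{enumerate}
\item A \emph{configuration} is a tuple $x=(x_1,\dots,x_N)$ of distinct points of $W\cup M$.
\item A \emph{move} is given by a vector $v\neq0$, of which only the direction matters. A particle at a wall point $p$ with $n(p)\cdot v>0$ stays there. A particle in $W$, or at a wall point with $n(p)\cdot v<0$, travels in direction $v$ until it next meets $\partial W$.
\item A move is \emph{regular} if every particle ends at a wall point, and no particle starts or ends at a wall point with $n\cdot v=0$.
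\item A \emph{solution} for a start and a goal configuration is a finite sequence of regular moves that takes each particle to its goal, such that the particles are distinct after every move.
\end{enumerate}

In a move of a solution, the paths of different particles are disjoint, because paths with a common point have a common end. Hence we need no conventions for collisions, corners, or grazing contact, and the particles may have different speeds. By the implicit function theorem, regularity is an open condition, and the result of a regular move depends analytically on the direction and the positions.

The \emph{floor} for $v$ is $F_v=\{p\in M: n(p)\cdot v<0\}$. A tuple is \emph{resting} if all its entries lie in one floor. After a move $v$, all particles lie in $F_{-v}$, so only resting configurations can be produced. We call $W$ \emph{universal} if, for every $N$, every start configuration and every resting goal configuration of $N$ particles admit a solution.

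\section{Related Work}\label{sec:related}

\subsection{Global Control}

\paragraph{Grids.}
Becker et al.~\cite{particle} design workspaces that realize all permutations of $N$ particles in $O(N\log N)$ moves, which is optimal for four directions. Balanza-Martinez et al.~\cite{hier} prove that reconfiguration in a given workspace is PSPACE-complete. Fekete et al.~\cite{simple} obtain both results without holes. Even gathering all particles at one position can be impossible~\cite{automata}. Our results do not conflict with these, as we use smaller particles and more directions.

\paragraph{Moves of controlled length.}
If the particles can be stopped in free space, one obstacle in a large open area suffices to position $N$ particles~\cite{massive}. Shahrokhi, Mahadev, and Becker~\cite{shaping} replace the obstacle by the non-slip walls of a rectangle, and transfer $N$ particles from a staging zone to a build zone. Shahrokhi et al.~\cite{nonslip} position two particles in convex workspaces with non-slip walls. Schmidt et al.~\cite{friction} allow finite friction, for two particles in convex polygons and for several particles in rectangles. These are the closest earlier results that we know. They can reach goals away from the walls, but they restrict the shape of the workspace and control the length of the moves.

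\subsection{Maximal Motion and Controllability}

\paragraph{Moving until contact.}
O'Kane and LaValle~\cite{okane} use our motion rule to localize a robot in a polygon, which amounts to merging all its possible positions. Lewis and O'Kane~\cite{lewis} drive such a robot into a corner by alternating two directions. We use this zigzag in Section~\ref{sec:moves}. The maps that exchange the ends of parallel chords of a convex curve appear already in the work of John~\cite{john}.

\paragraph{Geometric control.}
Lemma~\ref{lem:orbit} adapts the construction in Sussmann's orbit theorem~\cite{sussmann}. Agrachev and Sarychev~\cite{agrachev} show that generic systems of vector fields control finite ensembles of points. In our problem the workspace dictates the available motions, and the cases of interest, such as polyhedra, are far from generic.

\section{Universal Workspaces}\label{sec:universal}

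We call $W$ \emph{ellipsoidal} if it lies in an open solid ellipsoid $B$ and contains all points of $B$ that are sufficiently close to $\partial B$.

\begin{theorem}\label{thm:main}
A workspace is universal if and only if it is not ellipsoidal.
\end{theorem}

One direction is short.

\begin{lemma}\label{lem:negative}
In an ellipsoidal workspace, there are two resting configurations of two particles such that the second cannot be reached from the first.
\end{lemma}

\begin{proof}
The model is invariant under affine maps, so assume that $B$ is the unit ball and that $W$ contains the shell $r<|p|<1$, where $0<r<1$. Put $\Delta=\sqrt{3+r^2}$, so that $1+r<\Delta<2$.

Suppose two particles start on the wall, and a move with unit direction $v$ leaves them at $y_1,y_2$ with $|y_1-y_2|>\Delta$. Then $|y_i|>r$, so both lie on the unit sphere. Both numbers $y_i\cdot v$ are positive, and their sum is at most $|y_1+y_2|<\sqrt{1-r^2}$. Hence the chord of $B$ through $y_i$ in direction $v$ has distance more than $r$ from the center. So particle $i$ started at $y_i$ or at its mirror image $y_i-2(y_i\cdot v)v$.

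Reflecting both points preserves their distance. Reflecting one increases the squared distance by $4(y_1\cdot v)(y_2\cdot v)$. The distance therefore exceeded $\Delta$ before the move as well. By induction, two nearby wall points cannot reach two nearly antipodal points of the sphere. Such a pair is resting unless it is exactly antipodal.
\end{proof}

\section{Local Control}\label{sec:local}

We first show that small independent displacements are always possible.

\begin{theorem}\label{thm:local}
If $W$ is not ellipsoidal, then every resting configuration can reach all sufficiently close configurations in $M^N$, by moves that can be undone.
\end{theorem}

\subsection{Critical Lines}

A \emph{homothety} is a map $\varphi(p)=\lambda p+c$ with ratio $\lambda>0$; translations are included. Fix a finite set $\Phi$ of homotheties that contains the identity. A point $p$ is \emph{critical} for a direction $v$ if, for some $\varphi\in\Phi$, either $\varphi(p)\in\Sigma$, or $\varphi(p)\in M$ and $n(\varphi(p))\cdot v=0$. A line is \emph{critical} if it contains a point that is critical for its direction, and \emph{doubly critical} if it contains two. Unless stated otherwise, $\Phi=\{\mathrm{id}\}$.

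\begin{lemma}\label{lem:lines}
\begin{enumerate}
\item[(a)] For every $v$, the critical lines with direction $v$ form a family of dimension at most $m-1$.
\item[(b)] For every $p_0$, the lines through $p_0$ with a critical point other than $p_0$ form a family of dimension at most $m-1$.
\item[(c)] For almost every $v$, the doubly critical lines with direction $v$ form a family of dimension at most $m-2$ (empty if $m=1$).
\end{enumerate}
\end{lemma}

\begin{proof}
In suitable local coordinates, write a line as $\{(\xi+zw,z):z\in\R\}$ with $\xi,w\in\R^m$. Given a semialgebraic family of critical lines, pass to a smooth subfamily of the same dimension on which a critical point $p=(\xi+zw,z)$ varies smoothly, with $\varphi$ and the stratum of $\varphi(p)$ fixed.

The projection of $\mathrm dp$ along the line is $\mathrm d\xi+z\,\mathrm dw$. It lies in a proper subspace of $\R^m$, because $\mathrm dp$ lies either in a space of dimension at most $m-1$ or in a hyperplane containing the direction of the line. So each tangent space of the family satisfies an equation
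\[a\cdot(\mathrm d\xi+z\,\mathrm dw)=0,\qquad a\ne0.\]
In (a) we have $\mathrm dw=0$, and in (b) we have $\mathrm d\xi=-z_0\,\mathrm dw$ with $z_0\ne z$. In both cases the equation is nontrivial. Two critical points have different values of $z$ and give two independent equations. Thus all doubly critical lines form a family of dimension at most $2m-2$. Taking fibers over the $m$-dimensional space of directions gives (c).
\end{proof}

By (b), almost every direction is regular for a given tuple. By (a), every floor $F_v$ is nonempty, and the points of $F_v$ for which $v$ is not regular form a set of dimension at most $m-1$.

Call $v$ \emph{generic} if it satisfies (c). Let $W_v$ be $W$ minus the closure of the union of the doubly critical lines with direction $v$. For generic $v$, this set is open, connected, and dense in $W$. For $z\in W$, let $z^-$ and $z^+$ be the first boundary points met from $z$ in the directions $-v$ and $v$. If $z\in W_v$, then at least one of them is not critical. If $z^-$ is not critical, then $z^-\in F_v$. Whenever $z^-\in F_v$, the map $z\mapsto z^-$ is continuous nearby. The same holds for $z^+$ and $F_{-v}$.

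\subsection{Reversible Moves and Constraints}

In this section, resting tuples may have repeated entries, which move together. For a resting tuple $x$, write $n_i=n(x_i)$, and let $\Lambda(x)$ be the open convex cone of all $v$ with $n_i\cdot v<0$ for every $i$. A regular move $v\in\Lambda(x)$ is called \emph{reversible}. It acts by
\[T_vx_i=x_i+\ell_i(v)\,v,\qquad \ell_i(v)>0,\]
and is undone by the reversible move $-v$. On each particle it is a local diffeomorphism of $M$, and it keeps distinct particles distinct. The \emph{orbit} $\Orb(x)$ consists of all tuples obtained from $x$ by reversible moves.

Moving out in a perturbed direction and back in the original one displaces $x$ with velocity
\begin{equation}\label{eq:velocity}
X_{v,e}(x)=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}T_{-v}T_{v+se}\,x
=\Big(\ell_i(v)\Big(e-\frac{n_i\cdot e}{n_i\cdot v}\,v\Big)\Big)_{i=1}^N,\qquad e\in\R^d .
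\end{equation}
Let $E(x)$ be the span of all vectors $(DT)^{-1}X_{v,e}(Tx)$. Here $T$ is any sequence of reversible moves from $x$, possibly empty, $DT$ is its derivative at $x$, and $v$ is reversible at $Tx$.

\begin{lemma}\label{lem:orbit}
\begin{enumerate}
\item[(a)] $DT$ maps $E(x)$ onto $E(Tx)$ for every sequence $T$ of reversible moves.
\item[(b)] If $x^\nu\to x$ are resting tuples, then every vector of $E(x)$ is a limit of vectors of $E(x^\nu)$.
\item[(c)] $\Orb(x)$ contains a submanifold $S\ni x$ whose tangent space at every $y\in S$ is $E(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every sequence from $Tx$ can be prefixed by $T$, so $(DT)^{-1}E(Tx)\subseteq E(x)$. Reversing $T$ gives (a). Part (b) holds because a sequence that is reversible at $x$ is also reversible near $x$.

For (c), choose a basis of $E(x)$ among the spanning vectors. Each basis vector is the velocity at $s=0$ of a family of maps $T^{-1}T_{-v}T_{v+se}T$, which is the identity for $s=0$. Compose these families with independent parameters and apply them to $x$. Near $0$, this embeds the parameter space into $\Orb(x)$. By~\eqref{eq:velocity} and (a), varying the direction of one move in a sequence displaces the result $y$ along $E(y)$. So the tangent space at $y$ lies in $E(y)$, and the dimensions agree by (a).
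\end{proof}

We use (c) to perturb tuples within their orbit. If $E$ projects onto the full tangent space of some set of particles, then the projection of $S$ to these particles is an open map. We can therefore make their positions avoid any nowhere dense set, and we can meet finitely many such requirements at once. By~\eqref{eq:velocity}, this always applies to a single particle.

A \emph{constraint} at $x$ is a vector $a=(a_1,\dots,a_N)$, with $a_i$ tangent to $M$ at $x_i$, that is orthogonal to $E(x)$. Its \emph{support} is $\{i:a_i\neq0\}$; this is never a singleton. By (a), the same supports occur at all points of an orbit. By~\eqref{eq:velocity}, every constraint satisfies the \emph{balance equation}
\begin{equation}\label{eq:balance}
\sum_i \ell_i(v)\Big(a_i-\frac{a_i\cdot v}{n_i\cdot v}\,n_i\Big)=0
\qquad\text{for all reversible }v.
\end{equation}

\subsection{Constraints Force Quadrics}

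Particles $i$ and $k$ are \emph{locked} in an orbit if there is a homothety $\varphi$ with $y_k=\varphi(y_i)$ for all $y$ in the orbit. This is an equivalence relation. If $\varphi$ has ratio $\lambda$, then $u_k=\lambda u_i$ for all $u\in E(y)$. Moreover, $\varphi$ maps the wall near $y_i$ to the wall near $y_k$. The two normals are therefore parallel, and they are equal because $y$ is resting.

Particle $i$ is \emph{confined} if there is a polynomial $q$ of degree two with $q(y_i)=0$ and $\nabla q(y_i)\ne0$ for all $y$ in the orbit. Since $y_i$ ranges over an open subset of $M$, the vector $\nabla q(y_i)$ is then normal to the wall.

\begin{lemma}\label{lem:quadric}
Let $x$ be a resting configuration, and let $R$ be a set of particles no two of which are locked in $\Orb(x)$. If some constraint with support in $R$ has $a_i\ne0$, then $i$ is confined.
\end{lemma}

\begin{proof}
We distinguish two cases throughout.
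\begin{description}
\item[Case A.] For every $k\in R\setminus\{i\}$, the space $E$ projects onto the tangent space of the pair $(i,k)$. Let $I$ be the support of the given constraint.
\item[Case B.] This fails for some $k$. Then there is a constraint with support $I=\{i,k\}$.
\end{description}
In both cases, every $y\in\Orb(x)$ has a constraint with support $I$. Below, $a_j$, $n_j$, and $\ell_j$ refer to $y$.

\medskip\noindent\textbf{Step 1: Normals in Case B.}
The linear maps $L_jv=(n_j\cdot v)a_j-(a_j\cdot v)n_j$, for $j=i,k$, have rank two. By~\eqref{eq:balance}, $L_iv$ and $L_kv$ are parallel on an open set, and hence for all $v$. Write $L_kv=c(v)L_iv$ off the kernel of $L_i$. If $L_iv$ and $L_iv'$ are independent, linearity gives $c(v)=c(v+v')=c(v')$. So $c$ is constant, and there is a number $\gamma(y)>0$ with
\begin{equation}\label{eq:pair}
\frac{\ell_k(v)}{n_k\cdot v}=\gamma(y)\,\frac{\ell_i(v)}{n_i\cdot v}\qquad\text{for all reversible }v.
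\end{equation}
Suppose $n_i$ and $n_k$ are parallel, and hence equal, at some $y$. Then $\varphi(p)=y_k+\gamma(y)(p-y_i)$ maps $T_vy_i$ to $T_vy_k$ for every reversible $v$. As $v$ varies, these points cover open pieces of wall, so the two normals are again equal at $T_vy$. Applying~\eqref{eq:pair} there to the move $-v$ gives $\gamma(T_vy)=\gamma(y)$, so $T_vy$ defines the same $\varphi$. By induction, $i$ and $k$ are locked, a contradiction. Thus in Case B the normals $n_i,n_k$ are never parallel.

\medskip\noindent\textbf{Step 2: Curved walls.}
Suppose the wall polynomial at $y_i$ is nonlinear for some $y\in\Orb(x)$. Let $v_0$ be reversible at $y$, and let $f$ be the wall polynomial at $T_{v_0}y_i$. We show that $f$ has degree two and is also the wall polynomial at $y_i$. By induction along the moves, $i$ is then confined with $q=f$.

By irreducibility, the wall near $y_i$ contains no open piece of a hyperplane. Its normal is therefore not constant on any open set. Perturbing $y$ within its orbit, which changes neither wall polynomial, we may assume the following.
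\begin{enumerate}
\item[(i)] The second fundamental form at $y_i$ is nonzero, and only one wall polynomial vanishes at $y_i$.
\item[(ii)] The linear form $t(v)=n_i\cdot v$ does not divide the leading homogeneous part of any wall polynomial.
\item[(iii)] $n_i$ is not parallel to $n_k$ for any $k\in I\setminus\{i\}$.
\end{enumerate}
For (iii), we perturb the pairs $(i,k)$ in Case A and use Step 1 in Case B.

Let $\mathcal A\subset\R(v)$ be the ring of rational functions whose denominator is not divisible by $t$. It is a localization of $\R[v]$, so it is integrally closed. Regard the $\ell_k$ as germs of analytic functions at $v_0$. Each $\ell_k$ is a root of $g(y_k+\ell v)$, viewed as a polynomial in $\ell$, for some wall polynomial $g$. By (ii), the leading coefficient is a unit of $\mathcal A$. Hence $\ell_k$ is integral over $\mathcal A$. The inner product of~\eqref{eq:balance} with $n_i$ gives
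\[
\frac{\ell_i}{t}=\frac1{a_i\cdot v}\sum_{k\in I\setminus\{i\}}\ell_k
\Big(a_k\cdot n_i-\frac{(a_k\cdot v)(n_k\cdot n_i)}{n_k\cdot v}\Big).
\]
The denominators on the right are units, by (iii) and because $0\neq a_i\perp n_i$. So $\ell_i/t$ is integral, and its monic minimal polynomial over $\R(v)$ has coefficients in $\mathcal A$. Consequently, all non-leading coefficients of the monic minimal polynomial of $\ell_i$ lie in $t\mathcal A$.

We now identify this polynomial. Write $f(y_i+v)=h_0+h_1(v)+\dots+h_r(v)$ with $h_j$ homogeneous of degree $j$ and $r=\deg f$. Then $\ell_i\ne0$ is a root of $\sum_jh_j(v)\ell^j$. The substitution $v\mapsto\ell v$ is an automorphism of $\R[v,\ell,\ell^{-1}]$, so this sum is irreducible in $\R[v,\ell]$ once the largest power of $\ell$ is divided out. By Gauss's lemma, the quotient is the minimal polynomial of $\ell_i$, up to the unit $h_r$.

It follows that $t$ divides $h_j$ for every $j<r$. In particular $h_0=0$, so $f$ is the wall polynomial at $y_i$ by (i). On the tangent hyperplane $t=0$, the form $h_2$ is a nonzero multiple of the second fundamental form. Hence $t$ does not divide $h_2$, and $r=2$.

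\medskip\noindent\textbf{Step 3: Flat walls.}
Now suppose the wall polynomial at $y_i$ is linear for all $y\in\Orb(x)$. We show that, at each $y$, all reversible moves send $i$ to the same wall hyperplane. One of these moves undoes the previous move, so $i$ then alternates between two fixed hyperplanes. It never lies on both, as it arrives transversally. The product of their equations is the required $q$.

Suppose instead that $v$ and $v'$ send $i$ to different hyperplanes. This persists under small perturbations of $y$.

In Case A, let $B_k$ be the relatively closed set of directions in $\Lambda(y)$ that are not regular for $y_k$. Consider all triples $(p,p',u)$ such that $u$ is a unit vector, $p,p'\in F_u$, and $u$ is regular for neither point. By Lemma~\ref{lem:lines}(a), they form a set of dimension at most $m+2(m-1)$. So for $(p,p')$ outside a nowhere dense subset of $M^2$, these $u$ form a set of dimension at most $m-2$. After perturbing $y$, the set
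\[\Lambda'=\Lambda(y)\setminus\bigcup_{k\in I\setminus\{i\}}(B_i\cap B_k)\]
is therefore open and connected. The function $\ell_i$ is analytic off $B_i$. Near a point of $B_i\cap\Lambda'$, all other $\ell_k$ with $k\in I$ are analytic, and we can solve~\eqref{eq:balance} for $\ell_i$, because its coefficient vector is nonzero. As reversible directions are dense, $\ell_i$ extends to one analytic function on $\Lambda'$. The point $y_i+\ell_i(u)u$ lies on the first hyperplane for $u$ near $v$, and hence also for $u$ near $v'$. So the two hyperplanes coincide, a contradiction.

In Case B, suppose first that $k$ visits a curved wall. By Step 2, applied to $k$, it stays on one quadric. Then $\ell_k$ is given by a single rational function for all reversible directions at $y$. By~\eqref{eq:pair} so is $\ell_i$, and we obtain the same contradiction.

So both particles visit only flat walls. Let $n_i',n_k'$ be the normals at $T_vy_i,T_vy_k$. For $u$ near $v$, the function $\ell_j(u)$ is a constant divided by $n_j'\cdot u$. By~\eqref{eq:pair}, the products $(n_i\cdot u)(n_i'\cdot u)$ and $(n_k\cdot u)(n_k'\cdot u)$ are proportional. Step 1 now gives $n_i'\parallel n_k$ and $n_k'\parallel n_i$. Write the hyperplanes hit by $i$ and $k$ as $n_k\cdot p=c_i$ and $n_i\cdot p=c_k$, and put
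\[H_i=c_i-n_k\cdot y_i,\qquad H_k=c_k-n_i\cdot y_k.\]
These numbers are nonzero, and~\eqref{eq:pair} reads $H_k=\gamma(y)H_i$. The same holds for $v'$, with constants $c_i'\ne c_i$ and $c_k'$. Subtracting gives
\[H_k/H_i=(c_k'-c_k)/(c_i'-c_i).\]
So $H_k/H_i$ has the same value at all points of the orbit near $y$. However, for $u$ near $v$, the moves $\langle v,-u\rangle$ multiply $H_i$ by
\[\mu=\frac{(n_i\cdot v)(n_k\cdot u)}{(n_k\cdot v)(n_i\cdot u)}\]
and $H_k$ by $1/\mu$. Since $n_i$ and $n_k$ are not parallel, we can choose $u$ with $\mu^2\ne1$. This is a contradiction.
\end{proof}

\subsection{A Minimal Counterexample}

Lemma~\ref{lem:quadric} does not yet deal with locked pairs. It also says nothing about particles outside the supports of the constraints, which still restrict the available directions. An extremal choice removes both difficulties. Call a resting tuple \emph{constrained} if $\dim E$ is less than $m$ times its number of distinct entries.

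\begin{lemma}\label{lem:minimal}
If there is a constrained tuple, then there is a resting configuration in whose orbit every particle is confined.
\end{lemma}

\begin{proof}
Among all constrained tuples of all lengths, choose $x$ with $\dim E(x)$ minimal. Deleting repeated entries, we may assume that $x$ is a configuration.

Let $K$ be a locking class and $J$ its complement. Choose $i\in K$ so that the homotheties $\varphi_k$ that lock $k\in K$ to $i$, by $y_k=\varphi_k(y_i)$, all have ratio at least $1$. Let $R\ni i$ contain one particle from each class. If a constraint with support in $R$ has $a_i\neq0$, then $i$ is confined by Lemma~\ref{lem:quadric}, and hence so is every particle of $K$.

Suppose there is no such constraint. Then the projection of $E(x)$ to $R$ contains all tangent vectors supported on $i$. Locked particles have proportional velocities, so
\begin{equation}\label{eq:free}
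\text{the vectors of $E$ that are supported on $K$ form a space of dimension $m$.}
\end{equation}
This holds throughout the orbit. We derive a contradiction by moving $K$ through the entire workspace.

Let $v$ be reversible at $x$ and generic for $\Phi=\{\varphi_k:k\in K\}$. Let $x[p]$ be the tuple with entries $x_j$ for $j\in J$ and $\varphi_k(p)$ for $k\in K$. Define $x'[p]$ in the same way, with $T_vx_j$ in place of $x_j$. Put
\[P=\{p\in F_v:x[p]\in\Orb(x)\},\qquad P'=\{p\in F_{-v}:x'[p]\in\Orb(x)\}.\]
The next two steps are stated for $P$ and apply equally to $P'$.

\medskip\noindent\textbf{$P$ is open in $M$.}
Let $y=x[p]$ be any resting tuple that satisfies~\eqref{eq:free} and in whose orbit $K$ is locked by the $\varphi_k$. Take the manifold $S\ni y$ of Lemma~\ref{lem:orbit}. Its projection to the particles of $J$ has constant rank, with kernel of dimension $m$. The fiber through $y$ is thus an $m$-manifold of tuples $x[p']$. Hence $\Orb(y)$ contains $x[p']$ for all $p'\in M$ near $p$.

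\medskip\noindent\textbf{$P$ contains its non-critical limit points.}
Let $p_\nu\in P$ converge to a non-critical point $p$. Then all $\varphi_k(p)$ lie in $F_v$, so $y=x[p]$ is resting. Every sequence that is reversible at $y$ is reversible at $x[p_\nu]$ for large $\nu$. By continuity, $K$ is locked by the $\varphi_k$ in $\Orb(y)$.

We claim that $y$ is constrained. Suppose $K$ contains some $k\neq i$. Then $y_k\ne y_i$, for otherwise particle $i$ would stay forever at the only fixed point of $\varphi_k\neq\mathrm{id}$. Two distinct entries of $y$ thus have proportional velocities, as required. Suppose instead that $K=\{i\}$. The projection of $E(x[p_\nu])$ to $J$ has dimension $\dim E(x)-m<m|J|$. By Lemma~\ref{lem:orbit}(b), the projection of $E(y)$ has at most this dimension. The entries in $J$ are distinct, so the claim follows.

By minimality, $\dim E(y)\ge\dim E(x)$. Lemma~\ref{lem:orbit}(b) then shows that the dimensions are equal and that $E(x[p_\nu])\to E(y)$. So $E(y)$ contains an $m$-dimensional space supported on $K$, and locking allows no larger one. Thus $y$ satisfies~\eqref{eq:free}. By the previous step, $\Orb(y)$ contains $x[p_\nu]$ for large $\nu$. Hence $p\in P$.

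\medskip\noindent\textbf{The class reaches every chord.}
Let $G=\{z\in W_v: z^-\in P\text{ or }z^+\in P'\}$. This set is open and nonempty. Suppose $z\in G$ lies on a non-critical line, and say $z^-\in P$. Then $v$ is reversible at $x[z^-]$, and by locking it leads to $x'[z^+]$. The case $z^+\in P'$ is symmetric. So for such $z$,
\begin{equation}\label{eq:both}
z^-\in P,\qquad z^+\in P',\qquad \varphi_k(z)\in W\ \text{ for all }k\in K.
\end{equation}
These points are dense in $G$. If they converge to a point $z\in W_v$, then one of $z^-,z^+$ is a non-critical limit point of $P$ or $P'$, respectively, and so $z\in G$. As $W_v$ is connected, $G=W_v$.

If $|K|\ge2$, then~\eqref{eq:both} gives $\varphi_k(\overline W)\subseteq\overline W$ for a homothety $\varphi_k\ne\mathrm{id}$ of ratio at least $1$. This is impossible for a bounded workspace. If $|K|=1$, then $P$ is dense and closed in $F_v$, so $P=F_v$. Also $J\neq\emptyset$, since a single particle is not constrained. Taking $p=x_j$ with $j\in J$ puts a tuple with a repeated entry into $\Orb(x)$, which is impossible as well.
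\end{proof}

\subsection{Turning the Field}

\begin{lemma}\label{lem:turn}
If all particles of a resting configuration $x$ are confined, then $W$ is ellipsoidal.
\end{lemma}

\begin{proof}
Let $q_i$ confine particle $i$, and let $p^\top A_ip$ be its quadratic part, with $A_i$ symmetric. Choose the sign of $q_i$ so that $\nabla q_i(x_i)$ points outward. Along a reversible move, $q_i$ is a quadratic function with two simple roots, so its derivative changes from negative to positive. Hence $\nabla q_i$ points outward throughout the orbit, and every reversible move $v$ at $y\in\Orb(x)$ satisfies
\begin{equation}\label{eq:admissible}
v^\top A_iv>0,\qquad \nabla q_i(y_i)\cdot v<0\qquad\text{for all }i,
\end{equation}
and acts by
\begin{equation}\label{eq:formal}
y_i\longmapsto y_i-\frac{\nabla q_i(y_i)\cdot v}{v^\top A_iv}\,v.
\end{equation}
For $y$ in the closure of the orbit, call $v$ \emph{admissible} if~\eqref{eq:admissible} holds. We can approximate $y$ by points of the orbit, and an admissible $v$ by directions that are regular there. These directions are reversible. So the image of $y$ under~\eqref{eq:formal} is again in the closure of the orbit. The segments traveled lie in $\overline W$ and have their ends on $\partial W$.

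\medskip\noindent\textbf{Slow turns are admissible.}
Fix a reversible unit vector $v_0$ at $x$. Let $v(s)$, $0\le s\le s_1$, be a unit-speed arc of a great circle with $v(0)=v_0$, on which all $v^\top A_iv$ are positive. Starting from $x$, we apply~\eqref{eq:formal} with the directions
\[\langle v(0),\,-v(h),\,v(2h),\,-v(3h),\dots\rangle.\]
We claim that for small $h>0$ all of them are admissible, up to the end of the arc.

Fix a particle, omit its index, and let $p_j$ be its position after $j$ moves. Writing $v=v(s)$, define
\[
\sigma(p,s)=\frac{\nabla q(p)\cdot v}{\sqrt{v^\top Av}},\qquad\text{so that}\qquad
\partial_s\sigma=\Big(\nabla q(p)-\frac{\nabla q(p)\cdot v}{v^\top Av}\,Av\Big)\cdot\frac{\dot v}{\sqrt{v^\top Av}}.
\]
We must show that $\kappa_j=(-1)^{j+1}\sigma(p_j,jh)$ stays positive. A move in direction $\pm v(s)$ changes the sign of $\sigma(\cdot,s)$. It adds a multiple of $Av$ to $\nabla q$, so it leaves $\partial_s\sigma(\cdot,s)$ unchanged. Expanding around $s=(j+1)h$, and writing $\beta$ for the common value of $\partial_s\sigma(p_{j+1},s)$ and $\partial_s\sigma(p_{j+2},s)$, we get
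\[
\kappa_{j+1}-\kappa_j=(-1)^j\beta h+O(h^2),\qquad
\kappa_{j+2}-\kappa_{j+1}=-(-1)^j\beta h+O(h^2).
\]
The bounds on $\beta$ and on the error terms are uniform, because all $p_j$ lie in $\overline W$. The first-order terms cancel in pairs, so $\kappa_j=\kappa_0+O(h)$ for $jh\le s_1$, provided the earlier moves were admissible. As $\kappa_0>0$, the claim follows by induction.

\medskip\noindent\textbf{The quadrics are ellipsoids.}
The segment from $p_j$ to $p_{j+1}$ has length $\kappa_j/\sqrt{v^\top Av}$, which is at most $\operatorname{diam}W$. Letting $h\to0$ gives
\[v(s)^\top Av(s)\ge(\kappa_0/\operatorname{diam}W)^2.\]
For each particle, this positive bound does not depend on the arc. So no great circle from $v_0$ has a first point at which some $v^\top A_iv$ vanishes. Hence all $A_i$ are positive definite.

\medskip\noindent\textbf{One ellipsoid encloses the workspace.}
Choose affine coordinates in which $q_1=0$ is the unit sphere, and apply the above in these coordinates. For particle $1$, the map~\eqref{eq:formal} is the reflection in $v^\perp$. Two consecutive moves rotate it by the angle $2h$ in the plane of the arc. Choose $h$ so that $s_1/h$ is an even integer. The segment traveled in direction $v(s_1)$ is then the first segment rotated by the angle $s_1$.

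In this way we obtain every rotation in a plane containing $v_0$, that is, the reflection in $v_0^\perp$ followed by the reflection in an arbitrary linear hyperplane. These rotations take any point to any other point of the same norm. Therefore the unit sphere lies in $\partial W$. Likewise, the shell $r\le|p|\le1$ lies in $\overline W$, where $r<1$ is the distance of the first segment from the center. As $W$ is the interior of its closure, it contains the open shell. As $W$ is connected and misses the sphere, it lies in the ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemmas~\ref{lem:minimal} and~\ref{lem:turn}, no tuple is constrained. For a resting configuration, the manifold $S$ of Lemma~\ref{lem:orbit} thus has dimension $mN$. So it is open in $M^N$.
\end{proof}

\section{Global Control}\label{sec:global}

In this section, $W$ is not ellipsoidal. The orbits of resting configurations are then open. Hence two configurations that are joined by a path of resting configurations lie in the same orbit. We first ignore the labels.

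\begin{lemma}\label{lem:unlabeled}
Any two resting sets of $N$ points are related by reversible moves.
\end{lemma}

\begin{proof}
Fix a generic $v$ and a set $Y\subset F_v$ of $N-1$ points on non-critical lines. For $p\in F_v\setminus Y$, let $c(p)$ be the orbit of the set $Y\cup\{p\}$. This function is locally constant. It is also constant on a small punctured neighborhood of each point of $Y$, because the unordered pairs of distinct points in an $m$-ball form a connected space, even for $m=1$. So $c$ extends to a locally constant function on $F_v$. Define $c'$ on $F_{-v}$ in the same way, using $T_vY$.

If $z\in W$ lies on a non-critical line that misses $Y$, then the move $v$ shows that $c(z^-)=c'(z^+)$. Such points are dense. So the locally constant functions $z\mapsto c(z^-)$ and $z\mapsto c'(z^+)$ agree wherever both are defined. Their domains cover the connected set $W_v$, and therefore $c$ is constant.

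We can thus replace one point at a time. After a small perturbation that makes them disjoint and puts them on non-critical lines, this relates any two $N$-subsets of $F_v$. So each generic $v$ determines one orbit, and every resting set lies in $F_v$ for some generic $v$. For any direction $v_0$, an $N$-subset of $F_{v_0}$ lies in $F_v$ for all $v$ near $v_0$. Hence all generic directions near $v_0$ determine the same orbit. The sphere of directions is connected, so there is only one orbit.
\end{proof}

\begin{lemma}\label{lem:labels}
Every resting configuration can reach each of its relabelings.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:unlabeled}, it suffices to prove this for one configuration. If $d\ge3$, place the particles in a small ball of wall. This ball has dimension at least two, so the particles can be permuted along a path of resting configurations.

Let $d=2$. Form a directed graph on the orbits of resting configurations of $N$ particles. There is an arc whenever a regular move leads from one orbit to another. By Lemma~\ref{lem:unlabeled}, this graph is finite, and relabeling acts transitively on its vertices. All vertices thus reach equally many vertices, which implies that reachability is symmetric.

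Some regular move takes a wall point $p$ to a wall point $p'\neq p$ with $n(p')\ne-n(p)$. Otherwise, Lemma~\ref{lem:unlabeled} with $N=1$ would make all normals parallel, and some floor would be empty. For a short arc $\Gamma$ of wall around $p'$, the set $\{p\}\cup\Gamma$ lies in one floor. Put one particle at $p$ and the others on $\Gamma$. A single move inserts the first particle at any free point of $\Gamma$ and leaves the others in place.

By symmetry of reachability, the results of inserting it just before and just after another particle can reach each other. Up to a deformation within $\Gamma$, they differ by an exchange of two neighbors. This works for every pair of neighboring places and every labeling, and such exchanges generate all permutations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:negative} treats ellipsoidal workspaces. Otherwise, begin with a regular move that is not parallel to the difference of any two start positions. It produces a resting configuration. Lemma~\ref{lem:unlabeled} takes this to a relabeling of the goal, and Lemma~\ref{lem:labels} corrects the labels.
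\end{proof}

Solutions also work for small physical particles. Here a ball travels until it touches a wall, and stays there while the command points into that wall.

\begin{corollary}
Let $W$ be a non-ellipsoidal workspace. Fix a start configuration in $W^N$, a resting goal configuration, and $\varepsilon>0$. There are a sequence of moves and an $r>0$, both depending on the instance, with the following property. Balls of radii at most $r$, centered at the start positions, end within $\varepsilon$ of their goals and never touch each other, even if each direction is off by an angle of up to $r$.
\end{corollary}

\begin{proof}
Take a solution. Near each of its finitely many contact points, the centers of the balls of a given small radius that touch the wall form a parallel surface. This surface converges to the wall in $C^1$ as the radius tends to zero. All contacts are transversal, and away from them the paths have positive distance from $\partial W$. By induction over the moves, the paths of the centers converge to those of the points as $r\to0$. In each move, the latter are disjoint compact sets.
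\end{proof}

\section{The Number of Moves}\label{sec:moves}

We measure start configurations by volume on $W^N$ and goals by volume on $M^N$. A \emph{polygon} is a planar workspace bounded by finitely many disjoint simple closed polygonal curves.

\begin{theorem}\label{thm:linear}
\begin{enumerate}
\item[(a)] In every workspace and for every start, almost no goal can be reached with fewer than $N$ moves.
\item[(b)] For every polygon there is a constant $C$ such that the following holds for all $N$ and $0<\delta\le1/2$. Almost every instance with a resting goal, and with start and goal positions at distance at least $\delta$ from the vertices, has a solution with at most $C(N+\log(1/\delta))$ moves.
\end{enumerate}
\end{theorem}

For (b), we collect the swarm in a corner, rearrange it there, and distribute it by running a second collection backwards. Constants in this section depend only on the polygon.

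\subsection{Rearranging in a Corner}

Let $b$ be a convex vertex with edges $e,e'$. Choose $\rho>0$ so that, within distance $\rho$ of $b$, the polygon coincides with the wedge between these edges.

\begin{lemma}\label{lem:corner}
Any configuration on $e$ at distances less than $\rho$ from $b$ can be turned into any other such configuration with at most $4N+2$ moves.
\end{lemma}

\begin{proof}
For every $\mu>0$ there is a \emph{scaling move}. It sends the point at distance $s$ from $b$ on $e$ to the point at distance $\mu s$ on $e'$, provided that $s,\mu s<\rho$. It leaves particles on $e'$ in place. There are also scaling moves from $e'$ to $e$.

Fix a ray from $b$ into the wedge that first meets the boundary transversally, at a wall point $p$. Every segment from a point of $e\cup e'$ near $b$ to a wall point near $p$ runs through $W$.

Describe the particles by an affine coordinate on the line that carries them. Parallel projections are affine, so we can transport this coordinate with each move. Let $s_0$ separate the particle with the smallest coordinate from all others. A \emph{round} consists of four moves.
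\begin{description}
\item[Move 1:] A scaling move brings all particles very close to $b$.
\item[Move 2:] A move along the ray sends them close to $p$.
\item[Move 3:] Move in the direction from the point with coordinate $s_0$ to $b$. The first particle lands on one edge of the wedge. The other edge receives each coordinate $s>s_0$ at distance $c(s-s_0)$ from $b$. Move 1 makes $c>0$ as small as we wish.
\item[Move 4:] A scaling move puts the first particle on the other edge, at any unoccupied coordinate $s>s_0$ chosen in advance.
\end{description}
Let $g_j>0$ be the goal distance of particle $j$ from $b$. Choose the initial coordinate so that all particles are negative. In each round, move the particle $j$ with the smallest coordinate to $g_j$. Use $s_0<0$ in the first $N-1$ rounds and $s_0=0$ in the last. The particles then lie on one edge, at distances proportional to the $g_j$. At most two scaling moves finish the task.
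\end{proof}

\subsection{Collecting the Swarm}

Choose the vertical direction $v=(0,1)$ so that the goal lies on the floor $F_v$ and no two vertices have the same abscissa. The floor changes only at directions parallel to an edge, so finitely many choices serve all goals.

The vertical chords through the vertices cut the polygon into trapezoids and triangles, which we call \emph{cells}. Directing adjacencies from left to right gives a connected acyclic graph. A cell has two right neighbors if its right side passes through a reflex vertex whose edges both point to the right; we call this side a \emph{fork}. It has none if it is a triangle ending in a convex vertex, which we call a \emph{right tip}. All other cells have one right neighbor. Left tips are defined symmetrically. Fix a right tip $b$, with floor edge $e$, and take $\rho$ small enough for all tips.

\begin{lemma}\label{lem:sweep}
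Let $x$ be a configuration on the floor, at distance at least $\eta\in(0,1/2]$ from all tips and off the vertical sides of the cells. For each particle, prescribe a directed path from its cell to a right tip. Arbitrarily close to $x$ there is a configuration from which $L=O(N+\log(1/\eta))$ reversible moves bring each particle to the floor within distance $\rho$ of its tip. The final distances from the tips are at least a constant times $\eta2^{-L}$.
\end{lemma}

\begin{proof}
We alternate directions $(w,1)$ and $(w,-1)$, choosing a new $w\in(0,w_0)$ for each move. The constant $w_0$ is so small that three conditions hold. These directions have the same floors as $(0,\pm1)$. A move changes an abscissa by less than half the smallest gap between the abscissas of vertices. A move between the two edges of a tip changes the horizontal distance from the tip by a factor between $1/2$ and $2$.

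Every particle moves to the right and crosses at most one vertical side per move. We always choose $w$ so that the move is regular, and hence reversible, and so that no particle lands on a vertical side.

A particle whose cell ends in a fork has a \emph{threshold}: the value of $w$ that aims it at the upper end of the fork in an upward move, or at the lower end in a downward move. For smaller $w$ it stays in its cell. For slightly larger $w$ it enters the upper neighbor in an upward move, and the lower neighbor in a downward move.

Before each move, we perturb the configuration to make all thresholds distinct. The earlier moves form a local diffeomorphism, so this amounts to an arbitrarily small perturbation of $x$. Let $w^*$ be the smallest threshold, or $\infty$ if there is none.
\begin{itemize}
\item If $w^*>w_0/2$, make a \emph{long move}, with $w_0/4<w<w_0/2$.
\item Otherwise, if the particle attaining $w^*$ would enter its prescribed neighbor, choose $w$ slightly above $w^*$. No other particle passes a fork.
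\item Otherwise, choose $w$ slightly below $w^*$. That particle lands arbitrarily close to its fork, while the others stay bounded away from theirs. In the next move it has the smallest threshold, and the previous rule applies.
\end{itemize}
Each passage of a fork accounts for at most two moves that are not long. So there are $O(N)$ such moves.

Outside the triangles at the tips, a long move advances a particle by at least a positive constant. Within such a triangle, it multiplies the horizontal distance from the tip by a factor bounded away from $1$. This factor is greater than $1$ at left tips and less than $1$ at right tips. Hence $O(1+\log(1/\eta))$ long moves bring all particles as close to their tips as required. At most one more move puts them on the floor. The lower bound on the final distances follows from the choice of $w_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
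(a) The result of $k$ regular moves is a semialgebraic function of $km$ parameters. For $k<N$, its image has dimension less than $\dim M^N=Nm$.

(b) Join a left tip to a right tip if a directed path connects them. Every edge of the cell graph lies on such a path, and two paths with a common cell can exchange their remaining parts. Hence this bipartite graph on the tips is connected. So every cell is linked to $b$ by a bounded number of paths that lead alternately to a right tip and to a left tip. By going back and forth from $b$, we can use the same number of paths for all cells.

Apply Lemma~\ref{lem:sweep} and its mirror image along these paths. Each application increases $N+\log(1/\eta)$ by at most a constant factor. Thus, for a constant $C'$, a dense set of the floor configurations at distance more than $\eta$ from the tips can be brought to $e$, within distance $\rho$ of $b$, by at most $C'(N+\log(1/\eta))$ reversible moves. The set of all configurations with this property is semialgebraic. Being dense, it has full measure.

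Now move the start configuration straight down. The particles land at distance more than $c\delta$ from the tips, for a constant $c\in(0,1)$. This projection pulls null sets back to null sets. So for almost every instance, the move is regular, the particles stay distinct, and both the result and the goal can be collected as above, with $\eta=c\delta$. Collect the former, turn it into the collected goal by Lemma~\ref{lem:corner}, and undo the collection of the goal.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For point particles, non-slip walls, and maximal moves in arbitrary directions, we have classified the universal semialgebraic workspaces. The walls that are already present suffice to reach every resting goal, unless the workspace is ellipsoidal. In a fixed polygon, almost every instance at a fixed distance from the vertices has optimal length $\Theta(N)$.

Several questions remain open. We do not know whether a linear number of moves suffices in polyhedra, or for the exceptional instances in polygons. Our proofs give no polynomial bounds on the precision of the directions, on the inverse particle radius, or on the dependence of $C$ on the polygon. Lemma~\ref{lem:quadric} uses algebraic walls, and it would be interesting to know whether the classification holds for all smooth workspaces. Finally, one may ask how much of it survives, in approximate form, when only finitely many directions are available.

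\end{document}
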